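# Optimal Estimand Selection in Fuzzy Regression Discontinuity Designs with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy regression discontinuity design with discrete covariates identifies many weighted averages of conditional local average treatment effects (WLATEs). We ask which can be estimated most precisely. We assume sub-Gaussian outcomes, a running-variable density bounded below, cells that are not too small, and that the vector of $s$th derivatives of the cell regressions lies in a given compact, convex, symmetric set. One formula then gives the minimax error of every WLATE at a given first stage, and the smallest error attainable when the data may choose the estimand. It holds up to constants that do not depend on that set, the number of cells or the strength of the first stage. The formula selects the Compliance-Weighted LATE (CWLATE) when curvature is bounded in mean square across cells. Under a common bound on each cell's second derivative, it weights cells by the $5/2$ power of the absolute first stage. Along some sequences of designs this WLATE is consistently estimable and the CWLATE is not. We also give confidence sets that are valid without knowledge of the first stage or its signs, and that attain the bound for the cells whose first stage is individually detectable.

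## 1 Introduction

Fuzzy regression discontinuity designs (RDDs) often have small first stages, and compliance usually differs across observed groups. Caetano, Caetano and Escanciano (2026), henceforth CCE, show that such a design identifies a class of WLATEs, each a Wald ratio for some function of the covariates called its instrument. They ask which member of the class the design supports best. Because RDD parameters are nonregular, they set efficiency aside and maximize the correlation between the instrument and the first stage. This yields the CWLATE, which weights cells by the squared first stage.

We answer their question in terms of estimation error. The answer depends on how smoothing bias can vary across cells. We describe this by a set $B$ that contains the vector of $s$th derivatives of the cell regressions. For a vector $J$ of jumps, one per cell, define

$$Q(J)=\int_0^1 \operatorname{dist}^2(J,\,h^sB)\,dh .$$

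The integrand measures the part of $J$ that smoothing bias at bandwidth $h$ cannot explain. Our main result is that, at first stage $\delta$, the smallest error with which any WLATE can be estimated is of order

$$\max_{J:\;nQ(J)\le1}\ \min_{j:\,\delta_j\ne0}\ J_j/\delta_j ,$$

truncated at one. The lower bound covers all estimators and all data-dependent choices of weights. The optimal instrument is the gradient of $Q$ at the maximizer.

The formula supports the CWLATE in one model and rejects it in others. It selects the CWLATE when $B$ is a Euclidean ball. With the same bound in every cell, it selects weights proportional to $|\delta_j|^{2+1/s}$, and the strength of the design is $n\,\mathbb E|\delta|^{2+1/s}$. When cells share their curvature, the optimal estimand can discard low-compliance cells altogether. If some of those cells contain defiers, it can be estimated at the parametric rate.

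We then ask what the researcher must know. The first stage can be learned at a constant cost in the cells where it exceeds a detection threshold. Not knowing $B$ can cost a power of $n$. We characterize that cost, up to a logarithmic factor, for any finite list of candidate sets.

Choosing the estimand for precision has antecedents in Crump et al. (2009) and Goldsmith-Pinkham, Hull and Kolesár (2024). Kallus and Santacatterina (2022) do so with a worst-case bias term under unconfoundedness. With instruments, Coussens and Spiess (2021) study compliance weighting, Abadie, Gu and Shen (2024) select groups by first-stage strength, and Boot and Nibbering (2024) and Carr (2026) allow weak monotonicity. These problems involve no extrapolation to a cutoff. In RDDs, Calonico et al. (2019) and Noack, Olma and Rothe (2026) use covariates while holding the estimand fixed. Imbens and Wager (2019) compute minimax linear estimators numerically, including for weighted effects along a boundary. We know of no earlier lower bound for the choice among WLATEs in a fuzzy RDD.

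Several tools are borrowed. The duality between linear estimators and two-point problems is due to Donoho (1994) and was developed for RDDs by Armstrong and Kolesár (2018). The lemma that produces $Q$ is a version of the trace theorem of Lions and Peetre (1964). Our confidence sets have the bias-aware Anderson–Rubin form of Noack and Rothe (2024).

As in CCE, effects may be arbitrarily heterogeneous, the first stage may change sign across cells, and the covariate distribution may jump at the cutoff. Section 2 states the bound and applies it. Section 3 covers estimation and inference, and Section 4 concludes. Proofs are in the appendices.

## 2 Precision of WLATEs in RDD with Covariates

### 2.1 Model Setup

We observe an outcome $Y_i$, a binary treatment $X_i$, a running variable $Z_i$ with cutoff zero, and a cell $W_i\in\{1,\dots,m\}$, for $i=1,\dots,n$ with $n\ge2$. We condition on the $W_i$. Cell $j$ has $n_j=n\pi_j$ observations, and only those with $|Z_i|\le1$ are used by our estimators. On $\mathbb R^m$ we write $\mathbb E x=\sum_j\pi_jx_j$ and $\langle x,y\rangle=\sum_j\pi_jx_jy_j$. Norms, distances and projections refer to this inner product.

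Let $\beta_i=Y_i(1)-Y_i(0)$, and let $X_i(z)$ be the potential treatment at $z$. The first assumption is that of CCE.

**Assumption 1 (RDD).** In each cell, $E[Y_i(0)\mid Z_i=z]$ is continuous at zero, $(\beta_i,X_i(z))$ is independent of $Z_i$ for $z$ near zero, $\beta_i$ is integrable, and compliers and defiers are not both present.

For $V\in\{Y,X\}$, let $\mu_V(z)\in\mathbb R^m$ collect the cell regressions of $V$ on $Z$, and let $\delta_V=\mu_V(0+)-\mu_V(0-)$. By Theorem 2.1 of CCE, $\delta_{Y,j}=\beta(j)\delta_{X,j}$, where $\beta(j)$ is the conditional LATE. The identified WLATEs are the ratios

$$\beta_b=\frac{\langle b,\delta_Y\rangle}{\langle b,\delta_X\rangle},\qquad b_j\delta_{X,j}\ge0\ \text{ for all }j,\quad\langle b,\delta_X\rangle>0 .$$

They fill the interval between the smallest and largest $\beta(j)$ among cells with $\delta_{X,j}\ne0$. The CWLATE has instrument $b=\delta_X$.

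Fix an integer $s\ge1$ and a compact convex set $B=-B\subset\mathbb R^m$, the *curvature set*. Let $\mathcal F$ contain the functions $\mu:[-1,1]\to\mathbb R^m$ that, on each side of zero, have a Lipschitz derivative of order $s-1$ and satisfy $\mu^{(s)}(z)\in B$ almost everywhere. Write $M_j=\max_{g\in B}|g_j|$ and

$$\gamma=\frac{s}{2s+1},\qquad p=\frac1\gamma=2+\frac1s .$$

**Assumption 2 (Sampling and smoothness).** (i) Observations are independent, and identically distributed within cells. (ii) In each cell the density of $Z_i$ is at least $f_0\in(0,1/2]$ on $[-1,1]$. (iii) The regression error of $Y_i$ is conditionally sub-Gaussian with variance proxy one. (iv) $\mu_Y,\mu_X\in\mathcal F$.

**Assumption 3 (Cell sizes).** $n_j\ge C_0\log n$ for all $j$, and $\sum_j n_jM_j^2(\log n/n_j)^{2s}\le1$.

Fix a level $\alpha\in(0,1/4]$. The constant $C_0$ is sufficiently large. Unless stated otherwise, it and all other constants, including those implicit in $\asymp$, depend only on $(s,f_0,\alpha)$. For $s=2$, equal cells and bounded $M_j$, Assumption 3 allows $m$ of order $n^{3/4}/\log n$.

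Because effects are unbounded, we measure the loss of $\hat\beta$ for $\beta$ by $|\hat\beta-\beta|/(1+|\beta|)$. An estimator *has error at most $x$* on a class of distributions if its loss exceeds $x$ with probability at most $\alpha$ under each of them. The *minimax error* is the infimum of such $x$ over all estimators.

### 2.2 The Most Precisely Estimable WLATE

Fix $\delta\in[-1,1]^m$ with nonempty support $S=\{j:\delta_j\neq0\}$. Let $\mathcal P(\delta)$ contain the distributions that satisfy Assumptions 1 and 2 and have $\delta_{X,j}=\delta_j$ on $S$. Nothing is assumed about the first stage outside $S$. The instruments that define a WLATE throughout this class form the set

$$\mathcal A(\delta)=\{b\ne0:\ b_j\delta_j\ge0\text{ on }S,\ \ b_j=0\text{ off }S\}.$$

Let $\mathcal R(b,\delta)$ be the minimax error for $\beta_b$ on $\mathcal P(\delta)$. Let $\mathcal R^*(\delta)$ be the minimax error under *selection loss*, the smallest loss over all identified WLATEs. A lower bound on $\mathcal R^*$ applies however the estimand is chosen, even if the choice uses the data or the true effects.

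Let $\Pi_h$ be the projection onto $h^sB$, and define

$$Q(J)=\int_0^1\|J-\Pi_hJ\|^2dh,\qquad \mathcal K_\lambda=\{J:nQ(J)\le\lambda\},\qquad H_\lambda(b)=\max_{J\in\mathcal K_\lambda}\langle b,J\rangle .$$

We drop the subscript when $\lambda=1$. Up to scale, $\mathcal K$ is the set of jumps that the data cannot distinguish from zero. Define the error indices

$$\varepsilon(b,\delta)=\frac{H(b)}{\langle b,\delta\rangle},\qquad \varepsilon^*(\delta)=\max_{J\in\mathcal K}\ \min_{j\in S}\frac{J_j}{\delta_j}. \tag{1}$$

**Theorem 2.1 (Optimal Estimand).** *Under Assumption 3, for every such $B$ and $\delta$:*

*(a) $\mathcal R(b,\delta)\asymp\min\{1,\varepsilon(b,\delta)\}$ for every $b\in\mathcal A(\delta)$.*

*(b) $\mathcal R^*(\delta)\asymp\min\{1,\varepsilon^*(\delta)\}$, and $\varepsilon^*(\delta)=\min_{b\in\mathcal A(\delta)}\varepsilon(b,\delta)$.*

*(c) The minimizing instrument is unique up to scale. For any maximizer $J^*$ in (1), it is*

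$$b^*=\int_0^1(J^*-\Pi_hJ^*)\,dh ,$$

*and $b^*_j=0$ unless $j\in S$ and $J^*_j=\varepsilon^*(\delta)\,\delta_j$.*

The maximization in (1) looks for an undetectable reduced form that makes the effect at least $\varepsilon^*$ in every cell. Such a reduced form defeats all WLATEs at once. Part (b) says that it is the only obstruction. By part (c), the optimal WLATE uses only the cells where that reduced form implies the smallest effect.

Suppose $B$ is invariant to sign changes of individual coordinates. Then so is the convex set $\mathcal K$, and we may take $J^*=\varepsilon^*\delta$. The distributions in the lower bound then have constant effects, so allowing heterogeneity costs at most a constant factor.

### 2.3 Examples

Let $\rho(M)$ solve $n\int_0^1(\rho-Mh^s)_+^2dh=1$. Then

$$\rho(M)\asymp n^{-\gamma}\,(M+n^{-1/2})^{1/(2s+1)} .$$

**Example 2.1 (Mean-square bound).** If $B=\{g:\|g\|\le M\}$, then $\mathcal K$ is the ball of radius $\rho(M)$. Hence $b^*\propto\delta$ and $\varepsilon^*=\rho(M)/\|\delta\|$. The optimal estimand is the CWLATE.

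**Example 2.2 (A bound in each cell).** Let $B=[-1,1]^m$, which imposes the usual smoothness condition cell by cell. Put $k_s=\int_0^1(1-t^s)^2dt$. When all $|J_j|\le1$, integration gives $Q(J)=k_s\mathbb E|J|^p$. This covers all of $\mathcal K$, since $k_sn_j\ge1$. With $1/p+1/q=1$,

$$\varepsilon(b,\delta)=\frac{(\mathbb E|b|^q)^{1/q}}{(k_sn)^{\gamma}\langle b,\delta\rangle},\qquad \varepsilon^*(\delta)=\big(k_s\,n\,\mathbb E|\delta|^{p}\big)^{-\gamma},\qquad b_j^*\propto\operatorname{sign}(\delta_j)|\delta_j|^{p-1}.$$

The optimal weight on cell $j$ is proportional to $\pi_j|\delta_j|^p$. Some WLATE can be estimated with vanishing error if and only if $n\,\mathbb E|\delta|^p\to\infty$.

The exponent can decide whether consistent estimation is possible. Take $s=2$ and two cells with $\pi_1\asymp n^{-5/6}$ and $\delta=(1,n^{-2/5})$. Then $\varepsilon^*\asymp n^{-1/15}$, whereas $\varepsilon(\delta,\delta)\asymp1$. No estimator is uniformly consistent for the CWLATE, even with the first stage known.

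Weights proportional to $\pi_j|\delta_j|^a$ lose an unbounded factor for every $a\ge0$ other than $p$. To see this, let a WLATE put weight $\omega_j$ on a cell that holds a share $\theta_j$ of $\mathbb E|\delta|^p$. The formulas above give $\varepsilon/\varepsilon^*\ge\omega_j\theta_j^{-\gamma}$. Take $\delta=(1,t)$ and $\pi_1\asymp t^{(a+p)/2}$, and let $t\to0$. One of the two cells then has $\omega_j\to1$ and $\theta_j\to0$.

**Example 2.3 (Shared curvature).** Let $B$ be the unit ball of a subspace with orthogonal projection $P$. Then $Q(J)=\|J-PJ\|^2+\int_0^1(\|PJ\|-h^s)_+^2dh$, so

$$H(b)\asymp n^{-\gamma}\|Pb\|+n^{-1/2}\|b\| . \tag{2}$$

Suppose curvature is the same in all cells and all $\delta_j>0$. By Theorem 2.1(c), $b^*$ equals $J^*$ minus a constant, and therefore $b_j^*\propto(\delta_j-\tau)_+$ for some $\tau$. If the cell with the highest compliance has share at least $n^{-1/(2s+1)}$, then (2) gives $\varepsilon^*\asymp n^{-\gamma}/\max_j\delta_j$. The other cells help to estimate the curvature even when they receive no weight.

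Other rates can occur. Let $s=2$ and let $m$ be even, with $n^{1/15}\le m\le n^{1/2}$. Place equal cells at $w_j=(2j-1-m)/m$, let curvature be affine in $w$, and let $\delta_j=\operatorname{sign}(w_j)$. Normalize $b\in\mathcal A(\delta)$ by $\mathbb E|b|=1$, and put $x=\mathbb E|wb|\le\|Pb\|$. At least half the mass of $|b|$ lies on $\{|w|\le2x\}$, so $\|b\|\ge cx^{-1/2}$. Instruments proportional to $\operatorname{sign}(w)1\{|w|\le x\}$ attain both bounds up to constants. Minimizing $n^{-2/5}x+(nx)^{-1/2}$ gives $\varepsilon^*\asymp n^{-7/15}$.

**Table 1: Optimal estimands for $s=2$**

| Curvature restriction | Weight divided by $\pi_j$ | Order of $\varepsilon^*$ |
|---|---|---|
| Mean square at most one | $\delta_j^2$ | $n^{-2/5}(\mathbb E\delta^2)^{-1/2}$ |
| At most one in each cell | $\lvert\delta_j\rvert^{5/2}$ | $n^{-2/5}(\mathbb E\lvert\delta\rvert^{5/2})^{-2/5}$ |
| Common to all cells, at most one | $\delta_j(\delta_j-\tau)_+$ | $n^{-2/5}/\max_j\delta_j$ |

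*Note: Weights are given up to scale. The last row uses the sign and cell-share conditions of Example 2.3.*

For a fixed design, only two rates are possible.

**Corollary 2.2 (Root-$n$ WLATEs).** *Fix $(m,\pi,\delta,B)$ and let $n\to\infty$, with constants now allowed to depend on these objects. If some $g\in B$ has $g_j\delta_j>0$ for all $j\in S$, then $\mathcal R^*(\delta)\asymp n^{-\gamma}$. Otherwise $\mathcal R^*(\delta)\asymp n^{-1/2}$.*

Thus, without defiers, no model that permits a common nonzero curvature improves on $n^{-\gamma}$. If curvature must be common and the first stage takes both signs, some WLATE is estimable at the parametric rate.

### 2.4 The Cost of Compliance Weighting

Let $r$ be the radius of the largest centered ball inside $B$, and $R$ the radius of the smallest centered ball containing $B$.

**Theorem 2.3 (Worst-Case Loss of the CWLATE).** *For every curvature set $B$,*

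$$\frac1{10}\,\frac{\rho(R)}{\rho(r)}\ \le\ \sup_{\delta\neq0}\frac{\varepsilon(\delta,\delta)}{\varepsilon^*(\delta)}\ \le\ \frac{\rho(R)}{\rho(r)}\ \asymp\ \left(\frac{R+n^{-1/2}}{r+n^{-1/2}}\right)^{1/(2s+1)} .$$

*If Assumption 3 holds and $\rho(R)^2\le\min_j\pi_j$, then $\sup_\delta\mathcal R(\delta,\delta)/\mathcal R^*(\delta)$ has the same order.*

The CWLATE is therefore nearly optimal at every first stage exactly when $B$ is nearly a ball, ignoring widths below $n^{-1/2}$. The loss grows slowly as $B$ departs from a ball. For $s=2$ it is of order $(\min_j\pi_j)^{-1/10}$ in Example 2.2, and of order $n^{1/10}$ under common curvature with $m\ge2$. These comparisons treat the first stage as known, so they exclude the cost of estimating the CWLATE's weights.

## 3 Estimation and Inference

### 3.1 A Given Instrument

For a subsample $I$ and $t>0$, a sample counterpart of $H$ is

$$\hat H_t(b)=\sup\Big\{\langle b,\mu(0+)-\mu(0-)\rangle:\ \mu\in\mathcal F,\ \sum_{i\in I}\mu_{W_i}(Z_i)^2\le t^2\Big\}.$$

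When this is finite, Lemma A.2 supplies weights $a_i$ that depend only on $b$, $t$ and the $(Z_i,W_i)$. They solve a convex program. For $V\in\{Y,X\}$, the statistic $\hat A_V=\sum_{i\in I}a_iV_i$ satisfies

$$P\big(|\hat A_V-\langle b,\delta_V\rangle|>\hat H_t(b)\ \big|\ Z_1,\dots,Z_n\big)\le2e^{-t^2/2}. \tag{3}$$

The estimator and the confidence set are

$$\hat\beta_b=\frac{\hat A_Y}{\hat A_X}\,1\{\hat A_X>\hat H_t(b)\},\qquad \mathcal C_b=\big\{\beta:|\hat A_Y-\beta\hat A_X|\le(1+|\beta|)\hat H_t(b)\big\}. \tag{4}$$

With normal errors, choosing the instrument by $\hat H_t$ is exactly optimal in the following sense.

**Proposition 3.1 (Exact Optimality).** *Condition on the $Z_i$, and consider the members of $\mathcal P(\delta)$ with standard normal outcome errors. Let $t$ be the $1-\alpha$ normal quantile, and suppose that $\hat\varepsilon=\min_{b\in\mathcal A(\delta)}\hat H_t(b)/\langle b,\delta\rangle$, computed on the full sample, is finite. Then $\hat\varepsilon$ is the smallest $x$ for which some estimator satisfies, throughout this class,*

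$$P\big(\hat\beta>\max_j\beta(j)+x\big)\le\alpha,\qquad P\big(\hat\beta<\min_j\beta(j)-x\big)\le\alpha .$$

*Here $j$ ranges over cells with nonzero first stage.*

### 3.2 Unknown First Stage

Split each cell into two halves, as evenly as possible.

**Step 1.** On the first half, apply (3) with $t_1^2=2\log(8m/\alpha)$ to each coordinate of $\delta_X$. This gives estimates $\hat\delta_j$ and half-widths $\hat e_j$. Put $\tilde\delta_j=\operatorname{sign}(\hat\delta_j)(|\hat\delta_j|-\hat e_j)_+$, with $\tilde\delta_j=0$ if $\hat e_j=\infty$.

**Step 2.** On the second half, with $t_2^2=2\log(16/\alpha)$, let $\hat b$ minimize $\hat H_{t_2}(b)/\langle b,\tilde\delta\rangle$ over $\mathcal A(\tilde\delta)$. Report $\hat b$, $\hat\beta_{\hat b}$ and $\mathcal C_{\hat b}$. If $\tilde\delta=0$ or the minimum is infinite, report no estimand.

The detection threshold of cell $j$ is $e_j=\max\{J_j:J\in\mathcal K_{\log 2m}\}$. For a sufficiently large constant $C_1$, the *detectable first stage* is

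$$\delta^\circ_j=\delta_{X,j}\,1\{|\delta_{X,j}|\ge C_1e_j\}.$$

**Theorem 3.2 (Feasible Selection).** *Let Assumptions 1 and 2 hold. In (b)–(d), let Assumption 3 hold as well.*

*(a) At every first stage, with probability at least $1-\alpha$, either no estimand is reported or $\beta_{\hat b}$ is an identified WLATE that belongs to $\mathcal C_{\hat b}$.*

*(b) If $\delta^\circ\ne0$, then with probability at least $1-\alpha$ an identified WLATE is reported and*

$$\frac{|\hat\beta_{\hat b}-\beta_{\hat b}|}{1+|\beta_{\hat b}|}\le\min\{1,C\varepsilon^*(\delta^\circ)\},\qquad \sup_{\beta\in\mathcal C_{\hat b}}\frac{|\beta-\beta_{\hat b}|}{1+|\beta|}\le C\varepsilon^*(\delta^\circ).$$

*(c) On the distributions with a given $\delta^\circ\neq0$, the minimax error under selection loss is at least $c\min\{1,\varepsilon^*(\delta^\circ)\}$.*

*(d) The order of the threshold cannot be lowered in general. Take Example 2.2 with equal cells and $m\to\infty$. Let the first stage equal $c_1e_j$ in one unknown cell $j$ and zero elsewhere, for a small constant $c_1$. Then $\varepsilon^*(\delta_X)\to0$, but the minimax error under selection loss is eventually at least $1/2$.*

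In Example 2.2, $e_j=(\log(2m)/(k_sn_j))^{\gamma}$. Undetectable cells therefore contribute at most $Cm\log 2m$ to $n\,\mathbb E|\delta_X|^p$. Once that quantity exceeds a large multiple of $m\log2m$, the procedure attains the order $\varepsilon^*(\delta_X)$ available to a researcher who knows the first stage.

### 3.3 Unknown Curvature Set

Suppose the curvature set is one of $B_1,\dots,B_N$, and write $\mathcal P_k(\delta)$ for the corresponding classes. Let $\varepsilon_{kl}$ be $\varepsilon^*(\delta)$ computed for the convex hull of $B_k\cup B_l$.

**Theorem 3.3 (Adaptation).** *Let Assumption 3 hold with $M_j$ maximized over the candidates, and use selection loss.*

*(a) If one estimator has error at most $x_k$ on $\mathcal P_k(\delta)$ for every $k$, then $x_k+x_l\ge c\min\{1,\varepsilon_{kl}\}$ for all $k,l$.*

*(b) Suppose $x_k+x_l\ge\varepsilon_{kl}$ for all $k,l$, and $\max_kx_k\le c/\sqrt{\log2N}$. Then one estimator, which may use $\delta$, has error at most $C\sqrt{\log2N}\,x_k$ on every $\mathcal P_k(\delta)$.*

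This extends to estimand selection the pairwise analysis of a fixed functional in Cai and Low (2005). The estimator uses an aggregation device of Juditsky and Nemirovski (2020). It lies near some WLATE but does not report which one.

For an illustration, fix $m$ equal cells with fixed nonzero first stages. Suppose that $a\ge1$ of the cells have zero curvature and the rest have curvature at most one. If these cells are known, the rate is $n^{-1/2}$. If they are unknown, Corollary 2.2 and Theorem 3.3 give the worst-case rate $n^{-1/2}$ when $a>m/2$, and $n^{-\gamma}$ otherwise. This parallels the majority condition for invalid instruments in Kang et al. (2016).

## 4 Conclusions

Which WLATE a fuzzy RDD supports best depends on both the first stage and the curvature set. Theorem 2.1 resolves this dependence, up to constants, for every compact, convex, symmetric curvature set. Squared first-stage weights are optimal under a mean-square bound. They can be far from optimal under a cell-by-cell bound or under shared curvature.

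The closed-form bounds do not cover continuous covariates or very small cells. Nor does our feasible procedure pool cells whose first stages are individually undetectable, as many-instrument methods do.

## Appendix A: Auxiliary Lemmas

The function $\sqrt Q$ is convex and vanishes at zero. Hence $Q(\theta J)\le\theta^2Q(J)$ for $\theta\in[0,1]$, and $H_{k\lambda}\le\sqrt k\,H_\lambda$ for $k\ge1$. Since $Q(J)\le\|J\|^2$ and $B$ is bounded, $\mathcal K_\lambda$ is a compact, convex, symmetric neighborhood of zero. Squared distance to a closed convex set is continuously differentiable, so $\nabla Q(J)=2\int_0^1(J-\Pi_hJ)\,dh$.

Let $\mathcal F_+$ be the restriction of $\mathcal F$ to the right of the cutoff, and write $\|u\|_2^2=\int_0^1\|u(z)\|^2dz$.

**Lemma A.1.** *(a) Every $u\in\mathcal F_+$ satisfies $Q(c\,u(0))\le\|u\|_2^2$. (b) For every $J$ there is $u\in\mathcal F_+$ with $u(0)=cJ$ and $\|u\|_2^2\le Q(J)$. The constant $c>0$ depends only on $s$.*

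**Proof.** (a) Choose a polynomial $K$ with $\int_0^1K=1$ and $\int_0^1t^kK(t)\,dt=0$ for $1\le k<s$. Put $\kappa=\sup_{[0,1]}|K|$ and $A_h=\int_0^1K(t)u(ht)\,dt$. The integral remainder in Taylor's formula for $u(z)$ lies in $z^sB$. By convexity and symmetry, $A_h-u(0)\in\kappa h^sB$. Therefore

$$\operatorname{dist}\big(u(0)/\kappa,\,h^sB\big)\le\|A_h\|/\kappa\le\int_0^1\|u(ht)\|\,dt .$$

Minkowski's inequality gives $Q(u(0)/\kappa)^{1/2}\le\|u\|_2\int_0^1t^{-1/2}dt=2\|u\|_2$. Any $c\le1/(2\kappa)$ works.

(b) Let $\psi$ be a smooth probability density supported in $[1/2,1]$, and define

$$v(z)=\int\psi(t)\,(J-\Pi_{zt}J)\,dt=J-\int z^{-1}\psi(h/z)\,\Pi_hJ\,dh .$$

Then $v(z)\to J$ as $z\downarrow0$, and Minkowski's inequality gives $\|v\|_2^2\le2Q(J)$. The $s$th derivative of $z^{-1}\psi(h/z)$ in $z$ is $z^{-s-1}\psi_s(h/z)$, for a smooth $\psi_s$ supported in $[1/2,1]$. Since $z^{-s}\Pi_{zt}J\in B$ for $t\le1$,

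$$v^{(s)}(z)=-\int\psi_s(t)\,z^{-s}\Pi_{zt}J\,dt\ \in\ \Big(\int|\psi_s|\Big)B .$$

Take $u=cv$ with $c$ small. ∎

**Lemma A.2.** *If $\hat H_t(b)<\infty$, there are weights $a=(a_i)_{i\in I}$, with Euclidean length $|a|$, such that*

$$\sup_{\mu\in\mathcal F}\Big|\sum_{i\in I}a_i\mu_{W_i}(Z_i)-\langle b,\mu(0+)-\mu(0-)\rangle\Big|+t|a|\le\hat H_t(b).$$

*Consequently (3) holds.*

**Proof.** For $\mu\in\mathcal F$, put $y=(\mu_{W_i}(Z_i))_{i\in I}$ and $x=\langle b,\mu(0+)-\mu(0-)\rangle$. These pairs form a symmetric convex set. It is disjoint from the open convex set $\{|y|<t,\ x>\hat H_t(b)\}$. Separation gives $(a,\theta)\ne0$ with $\theta\ge0$ such that

$$\theta x-a'y\le\theta\hat H_t(b)-t|a|$$

for all the pairs. Taking $\mu=0$ rules out $\theta=0$. Normalize $\theta=1$ and use symmetry. The errors of both $Y$ and the binary $X$ are sub-Gaussian with variance proxy one, which gives (3). ∎

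**Lemma A.3.** *Let Assumptions 2 and 3 hold, and let $I$ be a prespecified subsample containing at least a third of each cell. With probability at least $1-\alpha/4$, we have $\hat H_t(b)\le CH_{1+t^2}(b)$ for all $b$ and $t$. The event does not depend on $B$.*

**Proof.** In cell $j$, divide each side of the cutoff into blocks of length $\Delta_j=1/\lfloor n_j/(C_0\log n)\rfloor$. Divide each block into $2s$ equal pieces. By Chernoff's bound, a piece contains fewer than $N_j=f_0n_j\Delta_j/(12s)$ points of $I$ with probability at most $e^{-N_j/4}$. There are at most $4sn$ pieces. For $C_0$ large, every piece contains at least $N_j$ points with probability at least $1-\alpha/4$.

Within a block, choose points $z_1,\dots,z_s$ from alternate pieces. They are at least $\Delta_j/(2s)$ apart. On the block, $\mu_j$ is within $M_j\Delta_j^s$ of a polynomial of degree below $s$. Lagrange interpolation gives

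$$\sup_{\rm block}\mu_j^2\le C\Big(\sum_k\mu_j(z_k)^2+M_j^2\Delta_j^{2s}\Big).$$

Average this over $\lceil N_j\rceil$ disjoint choices of points, multiply by $n_j\Delta_j$, and sum over blocks and cells:

$$n\int_{-1}^1\|\mu\|^2\le C\sum_{i\in I}\mu_{W_i}(Z_i)^2+C\sum_jn_jM_j^2\Delta_j^{2s}.$$

The last term is bounded by Assumption 3. For any $\mu$ in the definition of $\hat H_t$, Lemma A.1(a) now places $\mu(0+)$ and $\mu(0-)$ in $C\mathcal K_{1+t^2}$. ∎

**Lemma A.4.** *Let $D=\langle b,\delta_X\rangle>0$ and $\eta=\hat H_t(b)$. Suppose $|\hat A_V-\langle b,\delta_V\rangle|\le\eta$ for $V=Y,X$. Then $\beta_b\in\mathcal C_b$, and the loss of $\hat\beta_b$ is at most $\min\{1,2\eta/D\}$. Moreover, $|\beta-\beta_b|\le(2\eta/D)(1+|\beta|)$ for all $\beta\in\mathcal C_b$.*

**Proof.** For every $\beta$, the quantity $\hat A_Y-\beta\hat A_X$ is within $\eta(1+|\beta|)$ of $D(\beta_b-\beta)$. This proves both statements about $\mathcal C_b$. If $\hat A_X>\eta$, the loss is at most $\eta/\hat A_X<1$, and $D\le2\hat A_X$. Otherwise $\hat\beta_b=0$ has loss below one, and $D\le2\eta$. ∎

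## Appendix B: Proofs of the Main Results

The lower bounds use the following distributions. Take $\mu\in\mathcal F$ with jump $J$, and take $d\in[-1,1]^m$ with $d_j\ne0$ wherever $J_j\ne0$. Let $Z_i\sim U[-1,1]$, $U_i\sim U[0,1]$ and $\xi_i\sim N(0,1)$ be independent. In cell $j$, set

$$X_i(z)=1\{U_i\le(1\pm d_j)/2\},\qquad Y_i=\mu_j(Z_i)+\xi_i,\qquad \beta_i=J_j/d_j,\qquad Y_i(0)=Y_i-\beta_iX_i .$$

The plus sign applies for $z\ge0$, and $0/0=0$. Call this distribution $P(\mu,d)$. It satisfies Assumptions 1 and 2 and has first stage $d$.

### Proof of Theorem 2.1

*The identity in (b).* The map $b\mapsto\omega_j=\pi_jb_j\delta_j/\langle b,\delta\rangle$ sends $\mathcal A(\delta)$ onto the simplex on $S$. Under this map,

$$\varepsilon(b,\delta)=\max_{J\in\mathcal K}\sum_{j\in S}\omega_jJ_j/\delta_j .$$

The minimax theorem gives $\min_b\varepsilon(b,\delta)=\varepsilon^*(\delta)$.

*Part (c).* For any minimizer $b$ and maximizer $J^*$,

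$$H(b)\ge\langle b,J^*\rangle\ge\varepsilon^*\langle b,\delta\rangle=H(b).$$

Equality in the second step gives the statement about zero entries. Equality in the first shows that $b$ is an outer normal to $\mathcal K$ at $J^*$. Because $Q$ is convex and differentiable with $Q(0)<Q(J^*)=1/n$, every such normal is a positive multiple of $\nabla Q(J^*)$.

*Upper bounds.* Use (4) on the full sample with $t^2=2\log(8/\alpha)$, setting $\hat\beta_b=0$ if $\hat H_t(b)=\infty$. By (3) and Lemmas A.3 and A.4, the loss is at most $\min\{1,C\varepsilon(b,\delta)\}$ with probability at least $1-\alpha$. Taking $b=b^*$ bounds $\mathcal R^*$.

*Lower bounds.* Apply Lemma A.1(b) to $J^*$, and extend the resulting $u$ by zero to the left of the cutoff. Set $d=\delta$ on $S$. Off $S$, let $d_j$ have the sign of $J_j^*$, with $|d_j|\le|J_j^*|/\varepsilon^*$. These entries can be taken arbitrarily small.

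Both $P_0=P(0,d)$ and $P_1=P(u,d)$ belong to $\mathcal P(\delta)$. Every WLATE is zero under $P_0$ and at least $x=\min\{1,c\varepsilon^*\}$ under $P_1$. The Kullback–Leibler divergence between the samples is $n\|u\|_2^2/4\le1/4$. By Pinsker's inequality, the error probabilities of any test sum to more than $1/2$.

If $|\hat\beta|>x/4$, the selection loss under $P_0$ exceeds $x/4$. If $|\hat\beta|\le x/4$, the loss for any $\beta\ge x$ is at least $(3x/4)/(1+x)>x/4$. No estimator therefore has error at most $x/4$ on both distributions. This proves the lower bound in (b).

For (a), repeat the argument with a $J\in\mathcal K$ that attains $H(b)$. Then $\beta_b=0$ under $P_0$, and $\beta_b=c\,\varepsilon(b,\delta)$ under $P_1$. ∎

### Proof of Corollary 2.2

Assumption 3 holds for large $n$. Since $\mathcal K$ lies between the balls of radii $n^{-1/2}$ and $\rho(R)$, we always have $cn^{-1/2}\le\varepsilon^*\le Cn^{-\gamma}$.

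If $g$ exists, then $\rho(\|g\|)\,g/\|g\|\in\mathcal K$, so $\varepsilon^*\ge cn^{-\gamma}$. Otherwise no vector in the span of $B$ has the required signs. Gordan's theorem of the alternative then gives $b\in\mathcal A(\delta)$ orthogonal to $B$. For this instrument, $|\langle b,J\rangle|\le\|b\|\operatorname{dist}(J,h^sB)$ for every $h$. Hence $H(b)\le\|b\|/\sqrt n$. ∎

### Proof of Theorem 2.3

Comparing $B$ with balls gives $\rho(r)\|b\|\le H(b)\le\rho(R)\|b\|$. Thus $\varepsilon(\delta,\delta)\le\rho(R)/\|\delta\|$ and $\varepsilon^*(\delta)\ge\rho(r)/\|\delta\|$, which proves the upper bound.

Choose a unit vector $v$ with $Rv\in B$. Then $\rho(R)v\in\mathcal K$, so $H(v)=\rho(R)$. Choose a unit vector $b$ with $\max_{g\in B}\langle b,g\rangle=r$. Then $\operatorname{dist}(J,h^sB)\ge(\langle b,J\rangle-rh^s)_+$, so $H(b)=\rho(r)$.

Fix a closed orthant containing $b$. Write $v=v_1-v_2$, with $v_1$ and $v_2$ in that orthant and of norm at most one. One of them, say $v_1$, has $H(v_1)\ge\rho(R)/2$. Put $\delta=b+v_1$. Then

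$$b\in\mathcal A(\delta),\qquad \langle b,\delta\rangle\ge1,\qquad \|\delta\|^2\le4,\qquad H(\delta)\ge\rho(R)/2-\rho(r).$$

It follows that

$$\frac{\varepsilon(\delta,\delta)}{\varepsilon^*(\delta)}\ge\max\Big\{1,\ \frac{\rho(R)}{8\rho(r)}-\frac14\Big\}\ge\frac{\rho(R)}{10\rho(r)} .$$

The ratio does not depend on the scale of $\delta$, so rescale to $\max_j|\delta_j|=1$. If $\rho(R)^2\le\min_j\pi_j$, then $\varepsilon(\delta,\delta)\le1$. The truncation in Theorem 2.1 is then inactive at this $\delta$, and the last claim follows. ∎

### Proof of Proposition 3.1

At the minimizing $b$, Lemma A.2 shows that $\hat A_Y/\langle b,\delta\rangle$ meets both requirements with $x=\hat\varepsilon$.

Let $x<\hat\varepsilon$. Apply the minimax theorem on the compact simplex, and shrink the resulting function slightly. This gives $\mu\in\mathcal F$ with $\sum_i\mu_{W_i}(Z_i)^2<t^2$ whose jump satisfies $J_j/\delta_j>x$ on $S$. Choose $d=\delta$ on $S$. Off $S$, give $d_j$ the sign of $J_j$ and a sufficiently small magnitude.

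All identified effects exceed $x$ under $P(\mu,d)$ and lie below $-x$ under $P(-\mu,d)$. The sign of an estimator meeting the requirements would distinguish these distributions with error probabilities summing to at most $2\alpha$. But their normal mean vectors are less than $2t$ apart, so every test has a larger sum. ∎

### Proof of Theorem 3.2

(a) With probability at least $1-\alpha/4$, all Step 1 intervals cover. On that event, each nonzero $\tilde\delta_j$ has the sign of $\delta_{X,j}$ and no greater magnitude. Hence $\beta_{\hat b}$ is an identified WLATE, and $\langle\hat b,\delta_X\rangle\ge\langle\hat b,\tilde\delta\rangle>0$.

Given the first half and all the $Z_i$, the instrument $\hat b$ is fixed. By (3), the hypothesis of Lemma A.4 fails with probability at most $\alpha/4$.

(b) Intersect these events with those of Lemma A.3 for both halves. The total failure probability is at most $\alpha$. For $C_1$ large, $4\hat e_j\le C_1e_j$, so $|\tilde\delta_j|\ge|\delta_j^\circ|/2$. The optimal instrument $b^\circ$ for $\delta^\circ$ therefore lies in $\mathcal A(\tilde\delta)$, and

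$$\frac{\hat H_{t_2}(\hat b)}{\langle\hat b,\delta_X\rangle}\le\frac{\hat H_{t_2}(\hat b)}{\langle\hat b,\tilde\delta\rangle}\le\frac{\hat H_{t_2}(b^\circ)}{\langle b^\circ,\tilde\delta\rangle}\le C\varepsilon^*(\delta^\circ).$$

Apply Lemma A.4.

(c) Use the lower-bound construction of Theorem 2.1 at $\delta^\circ$, with $|d_j|<C_1e_j$ outside its support.

(d) Put $d=c_1e_j$, which tends to zero by Assumption 3. By Example 2.2, $\varepsilon^*(\delta_X)=c_1^{-1}(\log2m)^{-\gamma}\to0$. Let $u(z)=d(1-z/h)_+^s1\{z\ge0\}$ with $h=(s!\,d)^{1/s}$. Then $|u^{(s)}|\le1$ on each side, and $n_j\int u^2\le Cc_1^p\log2m$.

Start from $P_0=P(0,0)$. Define $P_j^\pm$ by changing cell $j$ to

$$X_i(z)=1\{U_i\le1/2+u(z)\},\qquad Y_i=\pm u(Z_i)+\xi_i,\qquad \beta_i=\pm1 .$$

Assumptions 1 and 2 hold, and the only identified WLATE is $\pm1$. Under $P_0$, the likelihood ratios $L_j^\pm$ are independent across $j$, and

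$$E_0(L_j^\pm)^2=\Big(E\big[(1+4u(Z)^2)e^{u(Z)^2}\big]\Big)^{n_j}\le(2m)^{Cc_1^p}.$$

For $c_1$ small, each average $m^{-1}\sum_jL_j^\pm$ tends to one in mean square. The two mixtures are thus asymptotically indistinguishable. An estimator with error below $1/2$ would distinguish them by its sign. ∎

### Proof of Theorem 3.3

(a) Take $u$ and $d$ from the lower bound of Theorem 2.1 for the convex hull of $B_k\cup B_l$. This hull lies in $B_l-B_k$. We can therefore write $u^{(s)}=g_l-g_k$ with measurable $g_k(z)\in B_k$ and $g_l(z)\in B_l$, for instance by choosing the pair of least norm.

Let $v$ be the $s$-fold integral of $g_k$ from zero, extended by zero to the left. Then $P(v,d)\in\mathcal P_k(\delta)$ has all effects zero, and $P(u+v,d)\in\mathcal P_l(\delta)$ has all identified effects at least $c\varepsilon_{kl}$. The regressions differ by $u$, so the earlier testing argument gives $\max\{x_k,x_l\}\ge c\min\{1,\varepsilon_{kl}\}$.

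(b) For each pair, let $\hat\beta_{kl}=\hat\beta_{lk}$ be the estimator (4) for the hull and its optimal instrument, with $t^2=2\log(8N/\alpha)$. Let $o$ index the true model. With probability at least $1-\alpha$, for every $l$ the estimator $\hat\beta_{ol}$ has loss at most $K(x_o+x_l)\le1/2$ for some WLATE, where $K=C\sqrt{\log2N}$.

Put $\phi(\beta)=\operatorname{sign}(\beta)\log(1+|\beta|)$. A loss of $x\le1/2$ implies a distance of at most $2x$ on the $\phi$ scale. Conversely, a distance $y$ on that scale implies a loss of at most $e^y-1$. Let $y_k=2Kx_k$, and define $\hat\beta$ by

$$\phi(\hat\beta)=\max_k\min_l\{\phi(\hat\beta_{kl})+y_l-y_k\}.$$

Let $[L,U]$ be the image under $\phi$ of the interval of WLATEs. On the event above, $\phi(\hat\beta_{ol})$ is within $y_o+y_l$ of $[L,U]$ for every $l$. Taking $k=o$ in the maximum gives $\phi(\hat\beta)\ge L-2y_o$. Taking $l=o$ in each minimum gives $\phi(\hat\beta)\le U+2y_o$. The selection loss is therefore at most $e^{2y_o}-1\le CKx_o$. ∎
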